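\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Smooth controls for a wave equation with memory via a Neumann series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:}
We give a short proof of a theorem of Pandolfi on a wave equation with a continuous memory kernel and Dirichlet boundary control. Suppose that the system is exactly controllable with square integrable controls at every time larger than $T_0$. Then, for $T>T_0$, controls of class $H^1_0$ and $H^2_0$ in time reach from rest precisely the states which are respectively one and two degrees smoother. The analogous statement is false for three or more derivatives, unless the kernel vanishes on $[0,T]$. All three facts come from one identity and a Neumann series. The proof needs no compactness, no moment problem, and no result on smooth controls for the wave equation.

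\section{Introduction}

Exact controllability theorems for hyperbolic systems normally produce a control which is only square integrable in time. One would like to know what can be achieved with controls that have some derivatives and are switched on and off gradually. For the wave equation, Ervedoza and Zuazua~\cite{EZ} showed that each derivative of the control corresponds to one more degree of smoothness of the target. Pandolfi~\cite{P17} discovered that, in the presence of memory, this correspondence holds for the first two derivatives and breaks down at the third. Our purpose is to give a simpler proof of his theorem.

Let $\Omega\subset\R^d$ be a bounded region with $C^2$ boundary and let $\Gamma$ be a nonempty, relatively open subset of $\partial\Omega$. Let $b\in\R$ and let $K:[0,+\infty)\to\R$ be continuous. The system, which comes from viscoelasticity, is
\begin{equation}\label{eq:system}
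w''=\Delta w+bw+K*w,\qquad (K*w)(t)=\int_0^tK(t-s)w(s)\dd s,
\end{equation}
with the conditions
\begin{equation}\label{eq:data}
w(0)=w_0,\quad w'(0)=w_1,\qquad
w=f\ \text{ on }\Gamma,\quad w=0\ \text{ on }\partial\Omega\setminus\Gamma .
\end{equation}
Primes denote time derivatives, and the control $f$ takes values in $U=L^2(\Gamma)$. We write $w_f$ for the solution with $w_0=w_1=0$.

Let $\Delta_0$ be the Dirichlet Laplacian in $L^2(\Omega)$. For integers $j\ge0$ put $V_j=\operatorname{dom}(-\Delta_0)^{j/2}$ and let $V_{-j}$ be its dual, with pivot space $L^2(\Omega)$. The state spaces are $X_k=V_k\times V_{k-1}$. In particular
\begin{gather*}
X_0=L^2(\Omega)\times H^{-1}(\Omega),\qquad X_1=H^1_0(\Omega)\times L^2(\Omega),\\
X_2=\bigl(H^2(\Omega)\cap H^1_0(\Omega)\bigr)\times H^1_0(\Omega).
\end{gather*}
For $k\ge 1$, $X_k$ is the space denoted $\operatorname{dom}\mathcal A^k\times\operatorname{dom}\mathcal A^{k-1}$ in~\cite{P17}, since adding a constant to $\Delta_0$ does not alter the domains of its powers.

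\begin{Definition}\label{def:contr}
The system is \emph{$X_k$-controllable at time $T$ with controls in $H^k_0(0,T;U)$} if, for each $(w_0,w_1)\in X_k$, the set of the final states $(w(T),w'(T))$ produced by these controls is equal to $X_k$.
\end{Definition}

Thus every final state must lie in $X_k$, and every element of $X_k$ must be reached. The hypothesis of Pandolfi's theorem is controllability with square integrable controls:
\begin{itemize}
\item[(H)] There is $T_0\geq 0$ such that, for each $\tau>T_0$, the map $f\mapsto(w_f(\tau),w_f'(\tau))$ is surjective from $L^2(0,\tau;U)$ to $X_0$.
\end{itemize}
For sets $\Gamma$ and times $T_0$ with this property see~\cite{P14,P15} and \cite[Theorem~2]{P17}. The result to be proved is \cite[Theorem~4]{P17}:

\begin{Theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item\label{it:1} If \textup{(H)} holds and $T>T_0$, the system is $X_1$-controllable at time $T$ with controls in $H^1_0(0,T;U)$.
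\item\label{it:2} If \textup{(H)} holds and $T>T_0$, the system is $X_2$-controllable at time $T$ with controls in $H^2_0(0,T;U)$.
\item\label{it:3} Let $T>0$ and let $K$ be not identically zero on $[0,T]$. For any $(w_0,w_1)\in X_0$ there is a control $f\in C_c^\infty((0,T);U)$ such that $(w(T),w'(T))\notin X_k$ for every $k\ge3$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
\leavevmode
\begin{enumerate}
\item The condition on $K$ in item~\ref{it:3} is tacit in the statement in~\cite{P17}, and is used in the proof there. It cannot be removed, because without it the system has no memory on $[0,T]$ (see Remark~\ref{rem:wave}).

\item Pandolfi and Triulzi~\cite{PT} first proved reachability of $X_1$ with $H^1_0$ controls for a viscoelastic string, by a moment method. The proof of items~\ref{it:1} and~\ref{it:2} in~\cite{P17} starts from the theorem of~\cite{EZ} and uses compactness to show that the reachable set is closed. Its annihilator is then shown to be trivial by means of a projected moment problem, Riesz sequences, eigenvalue asymptotics and termwise differentiation of series. Item~\ref{it:3} is obtained there from a separate expansion in Picard iterates.

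\item We use instead the identity~\eqref{eq:key} below. Given a control $g$, we solve $\mu v-v'=g$ backward from $v(T)=0$ and cut $v$ off near $t=0$. The new control has one more derivative. The errors caused by the memory and by the cutoff are both $O(1/\mu)$ in operator norm, so that a Neumann series removes them.

\item Several ingredients are borrowed. It is classical that differentiating the control differentiates the solution. Belishev~\cite{B} combines this fact with the smoothing of delayed controls to prove approximate controllability of the wave equation in the spaces $V_j$. Regarding a smooth control as the output of a first order differential equation is an idea used by Tucsnak and Weiss~\cite{TW00}, \cite[Ch.~11]{TW09} for systems without memory. The use of a cutoff in the spare time $T-T_0$ appears in~\cite{EZ}. What we add is the large parameter $\mu$, which makes the memory a \emph{small} perturbation instead of a compact one.
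\end{enumerate}
\end{Remark}

\subsection{Preliminaries}\label{sec:prelim}

We collect the standard facts which we need. For every $c\ge0$ and every integer $j$, the operator $c-\Delta_0$ is an isomorphism from $V_{j+1}$ onto $V_{j-1}$. Put
\[
G(\xi,\eta)=(\eta,\ \Delta_0\xi+b\xi).
\]
From now on $\mu$ denotes a real number with $\mu>\sqrt{|b|}$. The equation $(\mu-G)(\xi,\eta)=(p,q)$ is equivalent to $(\mu^2-b-\Delta_0)\xi=q+\mu p$, $\eta=\mu\xi-p$. Hence
\begin{equation}\label{eq:iso}
\mu-G:\ X_{j+1}\to X_j\quad\text{is an isomorphism for every integer }j.
\end{equation}
In particular, for $j\geq0$, an element $y\in X_0$ lies in $X_{j+1}$ if and only if $(\mu-G)y\in X_j$.

The harmonic extension $D:U\to V_0$ is the bounded operator defined by
\[
\int_\Omega (Da)\,\Delta\phi\dd x=\int_\Gamma a\,\partial_\nu\phi\dd\Gamma\qquad\text{for all }\phi\in V_2 .
\]
It satisfies
\begin{equation}\label{eq:D}
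Da\in V_1\iff a=0 .
\end{equation}
Indeed, a harmonic function in $H^1_0(\Omega)$ is zero. Moreover $D$ is injective, because the normal derivatives of the elements of $V_2$ fill $H^{1/2}(\partial\Omega)$ \cite[Theorem~1.5.1.2]{Gr}, which is dense in $L^2(\partial\Omega)$.

A solution of \eqref{eq:system}--\eqref{eq:data} is a function $w$ with $(w,w')\in C([0,T];X_0)$ which takes the given initial values and satisfies
\begin{equation}\label{eq:weak}
w''=\Delta_0(w-Df)+bw+K*w\qquad\text{in }L^2(0,T;V_{-2}).
\end{equation}
This is the mild solution used in~\cite{P17}, as one sees by testing against the eigenfunctions of $\Delta_0$. We recall two properties (see \cite[Ch.~2]{P14}).
\begin{itemize}
\item[(W1)] For $(w_0,w_1)\in X_0$ and $f\in L^2(0,T;U)$ there is a unique solution, and $(w,w')\in C([0,T];X_0)$ depends linearly and continuously on these data.
\item[(W2)] If $f=0$ and $(w_0,w_1)\in X_k$ with $k\geq0$, then $(w,w')\in C([0,T];X_k)$.
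\end{itemize}
When $b=0$ and $K=0$, (W1) is the regularity theorem of~\cite{LLT}, and (W2) holds because the wave group $S(t)$ acts on each $X_k$. If $u$ is the solution in that case, the general problem is the Volterra equation
\[
(w,w')(t)=(u,u')(t)+\int_0^tS(t-s)\bigl(0,\ bw(s)+(K*w)(s)\bigr)\dd s .
\]
Picard iteration solves it in $C([0,T];X_k)$ whenever $(u,u')$ belongs to that space. This gives both properties.

By (W2) and linearity, it is enough to verify Definition~\ref{def:contr} for $w_0=w_1=0$.

\section{Square integrable controls and the memory operator}

Fix $T>0$. For $0\le\delta<T$ we introduce the Hilbert spaces
\[
\U_k(\delta)=\{f\in H^k(\R;U):\ f=0\text{ outside }[\delta,T]\},\qquad \U_k=\U_k(0).
\]
Extension by zero identifies $\U_0$ with $L^2(0,T;U)$ and $\U_k$ with $H^k_0(0,T;U)$. The \emph{control operator} $\Lambda$ and the \emph{memory operator} $M$ are
\[
\Lambda f=\bigl(w_f(T),\,w_f'(T)\bigr),\qquad Mf=\bigl(0,\,(K*w_f)(T)\bigr).
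\]
By (W1),
\begin{equation}\label{eq:bounded}
\Lambda:\U_0\to X_0\quad\text{and}\quad M:\U_0\to X_1\quad\text{are bounded.}
\end{equation}
The operator $M$ gains one degree because it places an element of $L^2(\Omega)$ in the velocity component.

Since the memory term is a convolution and the system starts from rest, delaying the control by $\sigma$ delays the solution by $\sigma$. So (H), applied with $\tau=T-\sigma$, gives
\begin{equation}\label{eq:start}
\Lambda\,\U_0(\sigma)=X_0\qquad\text{if }0<\sigma<T-T_0 .
\end{equation}
This is the only use we make of (H).

\section{The system with differentiable controls}

The two lemmas which open this section hold for every $T>0$, without (H).

\begin{Lemma}\label{lem:key}
If $f\in\U_1$, then $w_f\in C^2([0,T];V_{-1})$ and
\begin{equation}\label{eq:key}
(\mu-G)\Lambda f=\Lambda(\mu f-f')+Mf .
\end{equation}
\end{Lemma}

\begin{proof}
Integrate over $(0,t)$ the equation~\eqref{eq:weak} for $w_{f'}$. Since $f(0)=0$ and integration commutes with convolution by $K$, the function $\int_0^tw_{f'}(s)\dd s$ solves~\eqref{eq:weak} with control $f$ and zero initial data. By uniqueness it is $w_f$. Thus $w_f'=w_{f'}\in C^1([0,T];V_{-1})$.

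Both sides of the equation~\eqref{eq:weak} for $w_f$ are now continuous with values in $V_{-2}$. We evaluate them at $t=T$, where $f$ vanishes, and find
\[
\Lambda (f')=\bigl(w_f'(T),\,w_f''(T)\bigr)=G\Lambda f+Mf .
\]
This is~\eqref{eq:key}.
\end{proof}

\begin{Lemma}\label{lem:reg}
The operator $\Lambda$ is bounded from $\U_k$ to $X_k$ for $k=0,1,2$.
\end{Lemma}

\begin{proof}
The case $k=0$ is in~\eqref{eq:bounded}. If the claim holds for some $k\in\{0,1\}$, the right side of~\eqref{eq:key} is a bounded operator from $\U_{k+1}$ to $X_k$. By~\eqref{eq:iso} the claim holds for $k+1$.
\end{proof}

\subsection{Controllability with one more derivative}

\begin{Lemma}\label{lem:step}
Let $k\in\{0,1\}$ and $0\le\delta<\sigma<T$. If $\Lambda\,\U_k(\sigma)=X_k$, then $\Lambda\,\U_{k+1}(\delta)=X_{k+1}$.
\end{Lemma}

\begin{proof}
In view of Lemma~\ref{lem:reg}, we only have to reach a given $y\in X_{k+1}$. Fix $\chi\in C^\infty(\R)$ with $\chi=0$ on $(-\infty,\delta]$ and $\chi=1$ on $[\sigma,+\infty)$. For $g\in\U_k(\sigma)$ define
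\[
v(t)=\int_0^{+\infty}e^{-\mu s}g(t+s)\dd s,\qquad f=\chi v .
\]
Then $\mu v-v'=g$ and $v(t)=0$ for $t\ge T$. Translations are isometries of $H^k(\R;U)$, so
\begin{equation}\label{eq:small}
\|v\|_{H^k(\R;U)}\le\frac1\mu\,\|g\|_{\U_k}.
\end{equation}
It follows that $v'=\mu v-g\in H^k(\R;U)$, and therefore $f\in\U_{k+1}(\delta)$. Since $\chi g=g$, we have $\mu f-f'=g-\chi'v$, and~\eqref{eq:key} becomes
\begin{equation}\label{eq:pert}
(\mu-G)\Lambda f=\Lambda g+E_\mu g,\qquad E_\mu g=M(\chi v)-\Lambda(\chi'v).
\end{equation}
The functions $\chi v$ and $\chi'v$ belong to $\U_k$. Both $M$ and $\Lambda$ are bounded from $\U_k$ to $X_k$, by~\eqref{eq:bounded} and Lemma~\ref{lem:reg}. Hence~\eqref{eq:small} gives
\[
\|E_\mu g\|_{X_k}\le\frac C\mu\,\|g\|_{\U_k},
\]
with $C$ independent of $\mu$ and $g$.

Being a bounded surjection between Hilbert spaces, $\Lambda:\U_k(\sigma)\to X_k$ has a bounded right inverse $R$. Fix $\mu>\max\{\sqrt{|b|},\,C\|R\|\}$. Then $I+E_\mu R$ is invertible in $X_k$ by the Neumann series, and we choose
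\[
g=R\,(I+E_\mu R)^{-1}(\mu-G)y .
\]
With this choice~\eqref{eq:pert} reads $(\mu-G)\Lambda f=(\mu-G)y$. By~\eqref{eq:iso}, $\Lambda f=y$.
\end{proof}

Now assume (H), let $T>T_0$ and fix $\sigma\in(0,T-T_0)$. From~\eqref{eq:start} and Lemma~\ref{lem:step} with $k=0$ we get
\begin{equation}\label{eq:one}
\Lambda\,\U_1(\delta)=X_1\qquad\text{for }0\le\delta<\sigma .
\end{equation}
\emph{The case $\delta=0$ is item~\ref{it:1} of Theorem~\ref{thm:main}.}

\section{Controls with two or more derivatives}

Equality~\eqref{eq:one} with $\delta=\sigma/2$ and Lemma~\ref{lem:step} with $k=1$ give $\Lambda\,\U_2=X_2$. \emph{This is item~\ref{it:2} of Theorem~\ref{thm:main}.}

\subsection{Lack of regularity at the third derivative}

To repeat the argument once more we would need $Mf\in X_2$. The next lemma says exactly when this happens. Here $T>0$ is arbitrary and (H) is not assumed.

\begin{Lemma}\label{lem:obstruction}
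Let $f\in\U_3$. Then $\Lambda f\in X_3$ if and only if $(K*f)(T)=0$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:reg}, $\Lambda(\mu f-f')\in X_2$. So~\eqref{eq:key} and~\eqref{eq:iso} show that
\[
\Lambda f\in X_3\iff Mf\in X_2\iff (K*w_f)(T)\in V_1 .
\]
By~\eqref{eq:weak} and Lemma~\ref{lem:key},
\[
w_f-Df=\Delta_0^{-1}\bigl(w_f''-bw_f-K*w_f\bigr)\in C([0,T];V_1).
\]
Hence $(K*w_f)(T)$ differs from $D\bigl((K*f)(T)\bigr)$ by an element of $V_1$, and the conclusion follows from~\eqref{eq:D}.
\end{proof}

Suppose that $K$ is not identically zero on $[0,T]$. Choose a nonzero $a\in U$ and a function $\psi\in C_c^\infty(0,T)$ with $\int_0^TK(T-s)\psi(s)\dd s\ne0$. For $f(t)=\psi(t)a$, Lemma~\ref{lem:obstruction} gives $\Lambda f\notin X_3$. For arbitrary initial data, the final states produced by the controls $f$ and $0$ differ by $\Lambda f$, so at least one of them lies outside $X_3$. Since $X_k\subset X_3$ for $k\ge3$, \emph{item~\ref{it:3} of Theorem~\ref{thm:main} is proved.}

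\begin{Remark}\label{rem:wave}
The restrictions on $k$ in Lemmas~\ref{lem:reg} and~\ref{lem:step} serve only to make $M$ bounded with values in $X_k$. If $K=0$ on $[0,T]$, then $M=0$ and both lemmas hold for all $k$. In that case $\Lambda\,\U_k\subset X_k$ for every $k$, with equality if (H) holds and $T>T_0$. We thus recover the controllability statement for the wave equation which~\cite{P17} quotes from~\cite{EZ}. The paper~\cite{EZ} contains more: a single control, defined by a minimization problem, inherits the smoothness of the data. We do not claim this property for our controls.
\end{Remark}

\begin{thebibliography}{99}

\bibitem{B} M.~I. Belishev, Local boundary controllability in classes of differentiable functions for the wave equation, arXiv:1708.01303 (2017).

\bibitem{EZ} S.~Ervedoza and E.~Zuazua, A systematic method for building smooth controls for smooth data, \emph{Discrete Contin. Dyn. Syst. Ser. B} \textbf{14} (2010), 1375--1401.

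\bibitem{Gr} P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, Boston, 1985.

\bibitem{LLT} I.~Lasiecka, J.-L. Lions and R.~Triggiani, Non homogeneous boundary value problems for second order hyperbolic operators, \emph{J. Math. Pures Appl.} \textbf{65} (1986), 149--192.

\bibitem{P14} L.~Pandolfi, \emph{Distributed Systems with Persistent Memory: Control and Moment Problems}, Springer, Cham, 2014.

\bibitem{P15} L.~Pandolfi, Sharp control time for viscoelastic bodies, \emph{J. Integral Equations Appl.} \textbf{27} (2015), 103--136.

\bibitem{P17} L.~Pandolfi, Controllability and lack of controllability with smooth controls in viscoelasticity via moment methods, arXiv:1709.04414 (2017).

\bibitem{PT} L.~Pandolfi and D.~Triulzi, Regularity of the steering control for systems with persistent memory, \emph{Appl. Math. Lett.} \textbf{51} (2016), 34--40.

\bibitem{TW00} M.~Tucsnak and G.~Weiss, Simultaneous exact controllability and some applications, \emph{SIAM J. Control Optim.} \textbf{38} (2000), 1408--1427.

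\bibitem{TW09} M.~Tucsnak and G.~Weiss, \emph{Observation and Control for Operator Semigroups}, Birkh\"auser, Basel, 2009.

\end{thebibliography}

\end{document}
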